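# Recursive Neural Nets with Exponential Capacity and Linear Radius of Direct Attraction: the Optimal Order is Θ(log n)

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how high the order of a recursive (Hopfield) net on $n$ neurons must be if it is to store $2^{\Omega(n)}$ patterns and correct any $\Omega(n)$ errors in a single update. The order is the degree of the polynomial that each neuron thresholds, and the patterns may be chosen together with the net. The answer is $\Theta(\log n)$. Our results are as follows.

- Symmetric nets of order $O(\log n)$, without hidden neurons, that store $2^{Rn}$ patterns with radius of direct attraction $\rho n$. Every rate $R<1$ is attained with some $\rho>0$, and every $\rho<1/4$ with some $R>0$. The limits $1$ and $1/4$ are best possible.
- A geometric theorem behind these nets. There are exponentially many points in $\mathbb R^d$ to which a polynomial map rounds all nearby points, with relative error $\varepsilon$ and degree $O(\log(1/\varepsilon))$ independent of $d$.
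- A proof that a net of order $q$, with arbitrary real weights, stores at most $2^{O(n^{1-1/q})}$ patterns with radius $\rho n$, for fixed $\rho>0$.
- An extension of the Katz–Trevisan bound for binary locally decodable codes to quantum decoders with arbitrarily small advantage.

The nets are obtained by a probabilistic existence proof. We do not give an efficient way to find them.

## 1 Introduction.

A recursive neural net of *order* $q$ has a state $z\in\{-1,1\}^n$ and potentials $\phi_1,\dots,\phi_n$, which are real polynomials of degree at most $q$. An update replaces every $z_i$ by $\operatorname{sgn}\phi_i(z)$. The net is *symmetric* if $\phi_i=\partial H/\partial z_i$ for one multilinear polynomial $H$. For $q=1$ this is a Hopfield net with thresholds and a symmetric weight matrix of zero diagonal.

Write $d_H$ for Hamming distance. The net *stores* a set $Y$ of patterns *with radius* $k$ if
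$$y\in Y,\quad d_H(y,z)\le k\quad\Longrightarrow\quad y_i\,\phi_i(z)>0,\qquad 1\le i\le n .$$
Thus every pattern has radius of direct (one-step) attraction at least $k$.

Chandru, Dattasharma, Keerthi, Sancheti and Vinay [8] showed that for $q=1$ this radius can be maximized in polynomial time. They proposed it as the design criterion for large associative memories, since multi-step radii are hard even to evaluate [13]. We ask what a net needs if it is to meet their criterion and be as good a memory as an error-correcting code.

**(Optimal Order)** *Given $R,\rho>0$, find the least $q$ for which some net of order $q$ on $n$ neurons stores some set of $2^{Rn}$ patterns with radius $\rho n$.*

Earlier memories give up capacity, low order or one-step retrieval. Hebbian nets of fixed order store polynomially many random patterns [3, 19]. Exponential interactions store exponentially many [11], but are not of low order. Hillar and Tran [14] store $2^{\Theta(\sqrt n)}$ structured patterns against random errors. Expander codes [21] and the nets of Chaudhuri and Fiete [9] have exponential capacity and retrieve by iteration.

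The closest work is on local decoding. A binary code that is locally correctable with $q$ queries gives a net of order $q$, whose potentials are the expected outputs of the corrector. At constant rate and linear radius, the best published bound that we know is $q=\exp(O(\sqrt{\log n\log\log n}))$, due to Kopparty, Meir, Ron-Zewi and Saraf [18].

In the other direction, Katz and Trevisan [16] showed that a $q$-query code with constant advantage carries $O(n^{1-1/q})$ bits; see [12] for adaptive decoders. These arguments, like the tensor norm approach of [4], rest on a decoder whose queries are spread evenly. They do not apply to a general potential, whose value may be a tiny difference of large terms.

We shall see that order $O(\log n)$ is sufficient for every $R<1$ when $\rho$ is small enough, and for every $\rho<1/4$ when $R$ is small enough (Theorem 3.1). Order $\Omega(\log n)$ is necessary for all $R,\rho>0$ (Theorem 4.1). Throughout, $\log$ is to base 2.

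## 2 Retrieval as a Rounding Problem

We first solve a continuous version of the problem. The plan is to find a polynomial map of bounded degree with exponentially many attracting fixed points. Iterating it to accuracy $\varepsilon$ would cost degree $\varepsilon^{-O(1)}$. We replace the iteration by a power series, which costs only $O(\log(1/\varepsilon))$.

In this section $\|\cdot\|$ is the Euclidean norm on $\mathbb C^d$ or the associated operator norm, $B(x,r)$ is a closed *complex* ball, and $u\cdot v=\sum u_jv_j$. Polynomial maps have real coefficients. If $f$ is holomorphic and $\|f\|\le A$ on $B(x,r)$, then Cauchy's estimate and the Schwarz lemma give
$$\|Df(x)\|\le A/r,\qquad \|f(v)-f(x)\|\le 2A\|v-x\|/r\quad (v\in B(x,r)).$$

The first lemma folds a ball of arbitrary radius into a ball of fixed radius, with bounded local distortion at many points.

**LEMMA 2.1.** *There is an absolute constant $M\ge1$, and for each $L\ge1$ an integer $\Delta(L)\ge 1$, with the following property. Let $d\ge1$, $m=100d$, and let $X\subset\mathbb R^d\cap B(0,L)$ be finite. Then there is a polynomial map $g:\mathbb C^d\to\mathbb C^m$ of degree at most $\Delta(L)$ such that at least half of the points $x\in X$ satisfy*
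$$\|g\|\le M\ \text{ on } B(x,2),\qquad \|Dg(x)v\|\ge\|v\|\ \ \forall v\in\mathbb R^d. \tag{2.1}$$

*Proof.* Let $T_j\in\mathbb R^m\otimes(\mathbb R^d)^{\otimes j}$, $j\ge0$, have independent $N(0,1/m)$ entries. Consider the Bargmann–Fock field
$$G(u)=e^{-u\cdot u/2}\sum_{j\ge0}\frac{T_j[u,\dots,u]}{\sqrt{j!}} .$$
Let $|T_j|$ be the maximum of $\langle T_j,v_0\otimes\dots\otimes v_j\rangle$ over real unit vectors. For such vectors,
$$\Big\|\bigotimes_l v_l-\bigotimes_l v_l'\Big\|^2\le\sum_l\|v_l-v_l'\|^2,$$
because $1-ab\le(1-a)+(1-b)$ for $a,b\in[-1,1]$. The Sudakov–Fernique comparison therefore gives $\mathbb E|T_j|\le 1+j\sqrt{d/m}\le j+1$.

Splitting $u$ into real and imaginary parts shows that $\|T_j[u,\dots,u]\|\le|T_j|(\sqrt2\|u\|)^j$. Hence $G$ is almost surely entire, and
$$\mathbb E\sup_{B(0,r)}\|G\|\le A(r):=e^{r^2/2}\sum_{j\ge0}\frac{(j+1)(\sqrt2\,r)^j}{\sqrt{j!}}<\infty .$$
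Note that $A(r)$ does not depend on $d$.

On $\mathbb R^d$ the coordinates of $G$ are independent centred Gaussian fields with covariance $e^{-\|u-u'\|^2/2}/m$. An entire function is determined by its values on $\mathbb R^d$, so $G(x+\cdot)$ has the same law as $G$ for every real $x$. In particular $DG(x)$ has the law of $DG(0)=T_1$. The least singular value of $T_1$ is below $1-\sqrt{d/m}-t$ with probability at most $e^{-mt^2/2}$ [10, Theorem II.13].

Call $x$ *good* if $\|G\|\le16A(2)$ on $B(x,2)$ and the least singular value of $DG(x)$ is at least $1/2$. Each $x$ fails to be good with probability at most $1/16+e^{-8d}\le1/8$. By Markov's inequality we can fix $G$ so that at least half of $X$ is good and $\|G\|\le4A(2L+4)$ on $B(0,2L+4)$.

On $B(0,L+2)$, the Taylor polynomial of $G$ of degree $\Delta$ differs from $G$ by at most $4A(2L+4)2^{-\Delta}$. Choose $\Delta(L)$ to make this at most $1/2$. The derivatives at points of $X$ then differ by at most $1/4$. Let $g$ be four times this polynomial, and let $M=64A(2)+2$. This proves the lemma.

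Fix the absolute constants
$$\gamma=\frac1{2M^2},\qquad h=\frac{\gamma^2}{1200},\qquad \eta=\gamma h .$$
For $b\in\mathbb R^m$, consider the gradient step for the problem of bringing $g(v)$ as near as possible to $b$:
$$\Phi(v)=v-M^{-2}\,Dg(v)^{T}\,(g(v)-b). \tag{2.2}$$

**LEMMA 2.2.** *Suppose that $x\in\mathbb R^d$ satisfies (2.1), $\|b\|\le M$ and $\|g(x)-b\|\le\eta$. Then $\Phi$ has a real fixed point $u$ with $\|u-x\|\le h$, and $\Phi$ is $(1-\gamma)$-Lipschitz on $B(u,\gamma/64)$.*

*Proof.* Put $F=Dg^T(g-b)$. On $B(x,1)$ we have $\|Dg\|\le M$ and $\|F\|\le2M^2$. Hence on $B(x,1/2)$ we have $\|DF\|\le4M^2$ and
$$\|DF(v)-DF(x)\|\le16M^2\|v-x\| .$$
The right side is at most $1/4$ on $B(x,\gamma/32)$.

Now $DF(x)=J^TJ+S$, where $J=Dg(x)$ and $S$ is the derivative at $x$ of $v\mapsto Dg(v)^T(g(x)-b)$. Cauchy's estimate gives $\|S\|\le M\eta\le1/4$. The real symmetric matrix $J^TJ$ has its spectrum in $[1,M^2]$. Therefore on $B(x,\gamma/32)$,
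$$\|D\Phi\|\le(1-M^{-2})+\tfrac12M^{-2}=1-\gamma .$$
Also $\|\Phi(x)-x\|\le\eta/M\le\gamma h$. So $\Phi$ is a contraction of the real ball of radius $h$ about $x$ into itself, and has a fixed point $u$ there. Since $h\le\gamma/64$, the lemma follows.

We reach the fixed point by following the solution of $w=(1-t)z+t\,\Phi(w)$ from $t=0$ to $t=1$ and truncating its Taylor series. The idea of truncating along a homotopy is borrowed from Barvinok's interpolation method [5].

```
Procedure: Round(z, N)
  w_0 := z;   w_1 := Φ(z) − z
  for j = 1, ..., N−1 do
      w_{j+1} := coefficient of t^j in Φ(w_0 + w_1 t + ... + w_j t^j)
  Return Π_N(z) := w_0 + w_1 + ... + w_N
End
```

**LEMMA 2.3.** *Let $\Phi$ have degree at most $D$, where $D,N\ge1$. Then $\Pi_N$ is a polynomial map of degree at most $ND$. If $\Phi(u)=u$ and $\Phi$ is $(1-\gamma)$-Lipschitz on $B(u,\gamma/64)$, then*
$$\|\Pi_N(z)-u\|\le(1+\gamma/2)^{-N}\qquad\text{whenever }\|z-u\|\le3h .$$

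*Proof.* By induction, $w_j$ has degree at most $1+j(D-1)$ in $z$. Indeed, a monomial of $\Phi$ of degree $e\le D$ contributes to $w_{j+1}$ terms of degree at most $e+j(D-1)$. This gives the first claim.

Let $s=\gamma/64$, and let $t$ be complex with $|t|\le1+\gamma/2$. On $B(u,s)$ the map $w\mapsto(1-t)z+t\Phi(w)$ has Lipschitz constant at most $1-\gamma/2$. It moves $u$ by
$$|1-t|\,\|z-u\|\le9h\le\gamma s/2 .$$
So it is a contraction of $B(u,s)$ into itself. Call its fixed point $w(t)$.

The iterates starting from $u$ are polynomials in $t$, and they converge uniformly to $w(t)$. Thus $w(t)$ is continuous on the closed disc and holomorphic inside it. Comparing coefficients in $w(t)=z+t(\Phi(w(t))-z)$ shows that its Taylor coefficients are the $w_j$. Since $\|w(t)-u\|\le s$, we have $\|w_j\|\le s(1+\gamma/2)^{-j}$ for $j\ge1$. Finally $w(1)=u$, so
$$\|\Pi_N(z)-u\|\le\sum_{j>N}\|w_j\|\le\frac{2s}{\gamma}(1+\gamma/2)^{-N}.$$
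This proves the lemma.

**THEOREM 2.1.** *There is an absolute constant $c_0>0$, and for each integer $\ell\ge1$ a constant $C_\ell$, with the following property. For every $d\ge1$ there is a set $U\subset\mathbb R^d$ of at least $2^{(\ell-c_0)d}$ points, each within distance $\sqrt d$ of the box $[0,2^\ell-1]^d$, such that for every $0<\varepsilon\le1/2$ some polynomial map $\Pi$ of degree at most $C_\ell\log(1/\varepsilon)$ satisfies*
$$u\in U,\quad\|z-u\|\le3\sqrt d\quad\Longrightarrow\quad\|\Pi(z)-u\|\le\varepsilon\sqrt d. \tag{2.3}$$

*Proof.* Apply Lemma 2.1 with $L=2^\ell$ to the grid $X=(h/\sqrt d)\{0,\dots,2^\ell-1\}^d$. At least $2^{\ell d}/2$ grid points satisfy (2.1), and $g$ sends them into the ball of radius $M$ in $\mathbb R^m$. That ball is covered by at most $(3M/\eta)^m$ balls of radius $\eta$ centred in it. So one centre $b$ meets the hypotheses of Lemma 2.2 for at least $\frac12\,2^{\ell d}(3M/\eta)^{-100d}$ grid points. Use this $b$ in (2.2).

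Each of these grid points has a fixed point of $\Phi$ within distance $h$. A ball of radius $h$ contains at most $7^d$ grid points. To see this, note that the unit cubes centred at the integer points of a ball of radius $\sqrt d$ lie in a ball of radius $\frac32\sqrt d$, whose volume is at most $(\frac32\sqrt{2\pi e})^d$.

We thus obtain at least $2^{(\ell-c_0)d}$ distinct fixed points, with $c_0$ independent of $\ell$ and $d$. Lemma 2.3 applies to all of them with the same map $\Pi_N$ and with $D=2\Delta(L)$. Take $N=O(\log(1/\varepsilon))$ and rescale space by $\sqrt d/h$. This proves the theorem.

Letting $\varepsilon\to0$ in (2.3) shows that the balls of radius $3\sqrt d$ about the points of $U$ are disjoint.

## 3 Logarithmic order is sufficient.

We now turn the points of $U$ into bipolar patterns. Symmetry will cost nothing, because our potentials are nearly constant on each basin.

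**LEMMA 3.1.** *Suppose that each $y\in Y$ has a vector $a(y)\in\mathbb R^n$ with $y_ia_i(y)\ge1$ for all $i$. Let $f_1,\dots,f_n$ be polynomials of degree at most $q$ with $|f_i(z)-a_i(y)|\le1/(2n)$ whenever $y\in Y$ and $d_H(y,z)\le k+1$. Then a symmetric net of order $q$ stores $Y$ with radius $k$.*

*Proof.* Let $H$ be the multilinear polynomial that equals $\sum_iz_if_i(z)$ on $\{-1,1\}^n$. Its degree is at most $q+1$, and $|H(z)-a(y)\cdot z|\le1/2$ when $d_H(y,z)\le k+1$. The derivative $\partial_iH(z)$ is half the difference of the values of $H$ at $z_i=1$ and $z_i=-1$. For $d_H(y,z)\le k$ it is therefore within $1/2$ of $a_i(y)$, and so has the sign of $y_i$. This proves the lemma.

In the rest of this section, "bounded" and $O(\cdot)$ refer to constants independent of $d$. Let $U'\subseteq U$ and $n=O(d)$. Call a map $u\mapsto y(u)$ from $U'$ to $\{-1,1\}^n$ an *encoding with tolerance $k$* if the following hold for all $u\in U'$.

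(E1) One polynomial map $\Lambda$ of bounded degree satisfies $\|\Lambda(z)-u\|\le3\sqrt d$ whenever $d_H(y(u),z)\le k$.

(E2) Fixed polynomials $\psi_1,\dots,\psi_n$, of bounded degree and with coefficients of size $d^{O(1)}$, satisfy $y_i(u)\psi_i(u)\ge1$.

An encoding can be padded with coordinates equal to $1$: take $\psi_i=1$ there, and let $\Lambda$ ignore them.

**LEMMA 3.2.** *An encoding with tolerance $k+1$ gives a symmetric net of order $O(\log d)$ that stores $|U'|$ patterns with radius $k$.*

*Proof.* The patterns are distinct, by (E1) and the disjointness of the balls. Points of $U$ have norm $O(\sqrt d)$, so each $\psi_i$ has gradient of norm $d^{O(1)}$ within distance $1$ of $U$. Take $\varepsilon=d^{-C}$ in Theorem 2.1, with $C$ a large constant. Then Lemma 3.1 applies to $f_i=\psi_i\circ\Pi\circ\Lambda$ and $a_i(y(u))=\psi_i(u)$. This proves the lemma.

**3.1 An encoding of high rate.** Choose $\theta$ uniformly in $[0,1]$. A given $u$ has some coordinate at distance less than $1/(4d)$ from $\theta+\mathbb Z$ with probability at most $1/2$. So we can fix $\theta$ such that the set $U'$ of points of $U$ with no such coordinate has size at least $|U|/2$.

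Call $\theta,\theta+1,\dots,\theta+2^\ell-2$ the *cut points*, and let $x_j(u)\in\{0,\dots,2^\ell-1\}$ be the number of cut points below $u_j$. The pattern $y(u)$ consists of the $\ell$ binary digits of each $x_j(u)$, written as $\pm1$. Its length is $\ell d$.

Each $x_j(u)$ is within $1$ of the point of $[0,2^\ell-1]$ nearest to $u_j$. Hence $\|x(u)-u\|\le2\sqrt d$. Let $\Lambda$ be the affine map that converts digits to integers. Changing at most $4^{-\ell}d$ digits changes at most that many integers, each by less than $2^\ell$, and so moves $\Lambda$ by at most $\sqrt d$. This gives (E1) with tolerance $\lfloor4^{-\ell}d\rfloor$.

A given digit of $x_j(u)$ is the sign of
$$\psi(u)=\pm\prod_c4d\,(u_j-c),$$
where $c$ runs over the cut points at which that digit changes. On $U'$ every factor has absolute value at least $1$. This gives (E2).

**3.2 An encoding of large radius.** We combine the expander construction of Alon, Bruck, Naor, Naor and Roth [2] with a Hadamard code. Fix $0<\alpha<1/4$. Start from the encoding of Section 3.1 with $\ell=\lceil c_0\rceil+1$. It has length $n_0=\ell d$ and tolerance $\lfloor\delta n_0\rfloor$, where $\delta=4^{-\ell}/\ell$.

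For some constant $r$ and all large $n_0$, there is an $r$-regular multigraph on $n_0$ vertices whose normalized adjacency matrix $A$ has norm at most $\alpha\sqrt\delta$ on vectors of mean zero [15]. Let $j(a,1),\dots,j(a,r)$ be the neighbours of the vertex $a$. The new pattern has one block for each $a$, made of the $2^r$ bits
$$\prod_{t\in T}y_{j(a,t)}(u),\qquad T\subseteq\{1,\dots,r\}.$$
Products of the old polynomials $\psi_j$ give (E2).

Let $z$ differ from the new pattern in at most a fraction $1/4-\alpha$ of its bits, and let $e_a$ be the fraction of errors in block $a$. Define
$$v_{a,t}=2^{-r}\sum_Tz_{a,T}\,z_{a,T\triangle\{t\}},\qquad \hat y_j=\operatorname{sgn}\sum_{(a,t):\,j(a,t)=j}v_{a,t}.$$
At most a fraction $2e_a$ of the products in $v_{a,t}$ differ from $y_{j(a,t)}$. So $y_{j(a,t)}v_{a,t}\ge1-4e_a$, and $\hat y_j=y_j$ unless $(Ae)_j\ge1/4$.

The mean $\bar e$ of $e$ is at most $1/4-\alpha$, and $\|Ae-\bar e\mathbf 1\|^2\le\alpha^2\delta n_0$. Hence $\hat y$ has at most $\delta n_0$ errors. Each $\hat y_j$ depends on at most $r2^r$ bits of $z$, so it agrees on the cube with a polynomial of bounded degree. Thus $\Lambda(\hat y(z))$ gives (E1) with tolerance $\lfloor(1/4-\alpha)2^rn_0\rfloor$.

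**THEOREM 3.1.** *For every $R\in(0,1)$ there is a $\rho>0$, and for every $\rho\in(0,1/4)$ there is an $R>0$, such that the following holds. For some constant $C$ and all large $n$, there is a symmetric net on $n$ neurons, of order at most $C\log n$, that stores a set of at least $2^{Rn}$ patterns with radius at least $\rho n$.*

*Proof.* Given $R$, choose $\ell$ with $1-c_0/\ell>R$. Use Section 3.1 with $d=\lfloor n/\ell\rfloor$, and let $\rho=4^{-\ell}/(2\ell)$.

Given $\rho$, choose $0<\alpha<1/4-\rho$. Use Section 3.2 with $d=\lfloor n/(2^r\ell)\rfloor$, and let $R=1/(2^{r+1}\ell)$.

In both cases there are at least $2^{(\ell-c_0)d-1}$ patterns. Pad them to length $n$ and apply Lemma 3.2. This proves the theorem.

The constant $1/4$ cannot be raised at any order. Patterns stored with radius at least $n/4$ have negative pairwise inner products, so there are at most $n+1$ of them.

## 4 Logarithmic order is necessary.

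As in Katz and Trevisan [16], the underlying fact is that a very noisy copy of a pattern carries little information. There are two new difficulties. A potential may have an arbitrarily small margin, and the coordinates to which it is sensitive may vary with the pattern.

We use three classical inequalities. If $f$ is a univariate polynomial of degree at most $q$ with $|f|\le1$ on $[-1,1]$, then $|f(a)|\le(2a)^q$ for $a\ge1$ (Chebyshev) and $|f'(0)|\le q$ (Bernstein). If $f$ has degree at most $q$ on the uniform cube, then $(\mathbb Ef^2)^{1/2}\le3^q\,\mathbb E|f|$. The last follows from Hölder's inequality and Bonami's lemma $\mathbb Ef^4\le9^q(\mathbb Ef^2)^2$ [20].

Fix a set $Y\subseteq\{-1,1\}^n$ of $p\ge1$ patterns, an integer $q\ge1$ and a number $\sigma>1$. A *noisy copy* of $y$ is a vector $\xi\in\{-\sigma,\sigma\}^n$ drawn with probability
$$\mathbb P_y(\xi)=2^{-n}\prod_j\big(1+y_j\xi_j/\sigma^2\big).$$
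Its coordinates are independent and $\mathbb E_y\xi=y$. So $\mathbb E_yQ(\xi)=Q(y)$ for every multilinear $Q$.

We first reweight the patterns. The variational argument is in the spirit of the link between hypercontractivity and data processing found by Ahlswede and Gács [1].

**LEMMA 4.1.** *There are probability distributions $\mu$ on $Y$ and $\nu$ on $\{-\sigma,\sigma\}^n$ such that:*

*(i) $\mu(y)\le e^{2n/\sigma^2}/p$ for all $y$;*

*(ii) $\mathbb E_\mu\exp(2\,\mathbb E_y\ln f(\xi))\le(\mathbb E_\nu f)^2$ for every positive function $f$;*

*(iii) $\operatorname{Var}_\mu Q\le\mathbb E_\mu\operatorname{Var}_yQ(\xi)$ for every multilinear $Q$.*

*Proof.* Let $\nu$ maximize
$$Z(\nu)=\sum_{y\in Y}\exp(2\,\mathbb E_y\ln\nu(\xi))$$
over the probability simplex. This function is continuous and vanishes on the boundary, so a maximizer exists and is positive. Let $\mu(y)$ be the term of $y$ divided by $Z(\nu)$.

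The uniform distribution shows that $Z(\nu)\ge p4^{-n}$. Gibbs' inequality and $\ln(1+x)\le x$ give
$$\mathbb E_y\ln\nu(\xi)\le\mathbb E_y\ln\mathbb P_y(\xi)\le-n\ln2+n/\sigma^2 .$$
This proves (i). Part (ii) is the inequality $Z(f\nu/\mathbb E_\nu f)\le Z(\nu)$.

Now put $f=e^{sg}$ in (ii), for an arbitrary real function $g$. Take logarithms and expand about $s=0$. The linear terms give $\mathbb E_\mu\mathbb E_yg=\mathbb E_\nu g$, so $\nu$ is the law of $\xi$ when $y\sim\mu$. For $g=Q$ the quadratic terms give
$$2\operatorname{Var}_\mu Q\le\operatorname{Var}_\nu Q=\operatorname{Var}_\mu Q+\mathbb E_\mu\operatorname{Var}_yQ(\xi).$$
This proves the lemma.

For multilinear $g$, a point $x\in\mathbb R^n$ and $\tau>0$, define
$$\|g\|_{x,\tau}^2=\mathbb E_v\,g(x+\tau v)^2=\sum_{S}\tau^{2|S|}(\partial_Sg(x))^2,$$
where $v$ is uniform in $\{-1,1\}^n$. This is positive unless $g=0$.

**LEMMA 4.2.** *If $g\ne0$ is multilinear, then $\ln\|g\|_{y,\sigma}\le\mathbb E_y\ln\|g\|_{\xi,5\sigma}$.*

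*Proof.* Allow each coordinate its own scale $\tau_j$. Replace the pairs $(x_j,\tau_j)=(y_j,\sigma)$ by $(\xi_j,5\sigma)$ one at a time. It is enough to show that one replacement, conditioned on the earlier ones, does not decrease the expected logarithm.

As a function of the $j$-th pair, the squared norm has the form
$$\|a+(x_j-y_j)b\|^2+\tau_j^2\|b\|^2$$
for two vectors $a,b$ in a real Euclidean space. Normalize its old value $\|a\|^2+\sigma^2\|b\|^2$ to $1$. Put $\beta=\langle a,b\rangle$ and $\zeta=\xi_j-y_j$. Then $|\beta|\le\|b\|$, $|\zeta|\le2\sigma$ and $\mathbb E\zeta=0$. The new value is
$$1+2\beta\zeta+(\zeta^2+24\sigma^2)\|b\|^2\ \ge\ (1+\beta\zeta)^2+24\sigma^2\beta^2 .$$
If $\sigma|\beta|\ge1/4$, this is at least $1$. Otherwise $|2\beta\zeta|\le1$, and it is at least $1+2\beta\zeta+(2\beta\zeta)^2\ge e^{2\beta\zeta}$. In both cases its expected logarithm is nonnegative. This proves the lemma.

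Define the *influence* of coordinate $j$ on a multilinear $Q$ by
$$\omega_j(Q)=\sigma\big(\mathbb E_\mu\|\partial_jQ\|_{y,\sigma}^2\big)^{1/2}.$$
The next lemma is an analogue for $\mu$ of the Littlewood–Blei mixed norm inequality [7]. It shows that, under $\mu$, few coordinates matter much.

**LEMMA 4.3.** *Let $Q$ be multilinear of degree at most $q$, with $|Q|\le1$ on $\{-1,1\}^n$. Then*
$$\operatorname{Var}_\mu Q\le\sum_j\omega_j(Q)^2,\qquad\sum_j\omega_j(Q)\le W:=(84\sigma)^q .$$

*Proof.* The first inequality follows from Lemma 4.1(iii), since
$$\operatorname{Var}_yQ(\xi)=\sum_{S\ne\emptyset}(\sigma^2-1)^{|S|}(\partial_SQ(y))^2\le\sigma^2\sum_j\|\partial_jQ\|^2_{y,\sigma}.$$
For the second, we may ignore those $j$ with $\partial_jQ=0$. Apply Lemma 4.2, then Lemma 4.1(ii) with $f(\xi)=\|\partial_jQ\|_{\xi,5\sigma}$, and then the moment inequality on the cube. We get
$$\omega_j(Q)\le\sigma\,\mathbb E_\nu\|\partial_jQ\|_{\xi,5\sigma}\le3^q\sigma\,\mathbb E_\nu\mathbb E_v|\partial_jQ(\xi+5\sigma v)| . \tag{4.1}$$

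By multilinearity $|Q|\le1$ on $[-1,1]^n$. Chebyshev's inequality along lines through the origin then gives $|Q|\le(14\sigma)^q$ on $[-7\sigma,7\sigma]^n$. For $x\in[-6\sigma,6\sigma]^n$ put $s_j=\operatorname{sgn}\partial_jQ(x)$. Bernstein's inequality for $t\mapsto Q(x+t\sigma s)$ gives
$$\sigma\sum_j|\partial_jQ(x)|\le q(14\sigma)^q\le(28\sigma)^q .$$
Summing (4.1) over $j$ proves the lemma.

We now spend the radius of attraction in two ways. One part buys a margin, and the other overwrites the influential coordinates. Overwriting some coordinates can make others influential, so we choose them by a fixed point argument. For an integer $1\le k\le n$, set
$$\sigma=10^{-5}\,\frac kn\left(\frac{k^2}{n}\right)^{1/(2q)}. \tag{4.2}$$

**LEMMA 4.4.** *Suppose that (4.2) gives $\sigma>1$. Let $\chi:Y\to\{-1,1\}$, and let $P$ be a polynomial of degree at most $q$ with $\chi(y)P(z)>0$ whenever $y\in Y$ and $d_H(y,z)\le k$. If $y,y'$ are drawn independently from $\mu$, then*
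$$\mathbb P[\chi(y)\ne\chi(y')]<k/n .$$

*Proof.* Take $P$ multilinear, and scale it so that its maximum absolute value on $\{-1,1\}^n$ is $|P(z^*)|=1$. Let $\kappa=k/(12n)$ and
$$\Omega=\Big\{\lambda\in[0,1]^n:\sum_j\lambda_j\le k/12\Big\}.$$
With $\circ$ denoting the coordinatewise product, define for $\lambda\in\Omega$
$$Q_\lambda(y)=\frac1\kappa\int_0^\kappa P\big(z^*+(1-s)(\mathbf 1-\lambda)\circ(y-z^*)\big)\,ds .$$
This polynomial meets the hypotheses of Lemma 4.3. It does not depend on $y_j$ if $\lambda_j=1$.

*The margin.* Fix $y\in Y$ and $\lambda\in\Omega$, and let $f(s)$ be $\chi(y)$ times the integrand. It is a polynomial of degree at most $q$, with $|f(1)|=1$.

For $0\le s\le\kappa$ we have $f(s)=\mathbb E\,\chi(y)P(z)$, where $z$ is obtained by independently replacing each $y_j$ by $z_j^*$ with probability $1-(1-s)(1-\lambda_j)$. The expected number of replacements is at most $k/6$. The probability of at least $k$ replacements is thus at most $(k/6)^k/k!\le2^{-k}$. Hence $f\ge-2^{-k}$ on $[0,\kappa]$.

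Let $I$ be the average of $|f|$ on $[0,\kappa]$. Expand $f$ in the Legendre polynomials of that interval, normalized to have maximum absolute value $1$ there. The $l$-th coefficient has absolute value at most $(2l+1)I$. By Chebyshev's inequality, the $l$-th polynomial has absolute value at most $(4/\kappa)^l$ at $s=1$. So
$$1\le(q+1)^2(4/\kappa)^qI\le(16/\kappa)^qI ,$$
that is, $I\ge\vartheta:=(k/(192n))^q$.

The assumption $\sigma>1$ implies $(k/(10^5n))^q>k^{-1/2}$. Thus $k>10^{10}$ and $\vartheta>k^{-1/2}\ge4\cdot2^{-k}$. Consequently
$$\chi(y)Q_\lambda(y)\ge I-2\cdot2^{-k}\ge\vartheta/2\qquad\forall y\in Y,\ \lambda\in\Omega. \tag{4.3}$$

*The choice of $\lambda$.* By Lemma 4.3, the continuous map
$$\lambda\longmapsto\Big(\min\Big\{1,\ \frac{k\,\omega_j(Q_\lambda)}{12W}\Big\}\Big)_{j=1}^n$$
sends the compact convex set $\Omega$ into itself. By Brouwer's theorem it has a fixed point $\lambda$. No $\lambda_j$ equals $1$, for then $\omega_j(Q_\lambda)=0$, which would force $\lambda_j=0$. Hence $\omega_j(Q_\lambda)<12W/k$ for all $j$, and Lemma 4.3 gives
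$$\operatorname{Var}_\mu Q_\lambda\le12W^2/k .$$

On the other hand, by (4.3),
$$\operatorname{Var}_\mu Q_\lambda=\tfrac12\mathbb E(Q_\lambda(y)-Q_\lambda(y'))^2\ge\tfrac12\vartheta^2\,\mathbb P[\chi(y)\ne\chi(y')].$$
The probability is therefore at most
$$\frac{24W^2}{k\vartheta^2}=\frac{24}{k}\left(\frac{16128\,\sigma n}{k}\right)^{2q}=24\,(0.16128)^{2q}\,\frac kn<\frac kn .$$
This proves the lemma.

**THEOREM 4.1.** *There is an absolute constant $C$ such that, if a net of order $q\ge1$ on $n$ neurons, symmetric or not, stores $p$ patterns with radius $k$, $1\le k\le n$, then*
$$\log p\le C\,n\left(\frac nk\right)^2\left(\frac n{k^2}\right)^{1/q}.$$
*In particular, $k\ge\rho n$ implies $\log p\le C\rho^{-4}n^{1-1/q}$. If also $p\ge2^{Rn}$, then*
$$q\ge\frac{\log n}{\log(C/(R\rho^4))}.$$

*Proof.* It suffices to show that $\log p\le4n/\sigma^2$, with $\sigma$ as in (4.2). This is clear if $\sigma\le1$.

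Otherwise apply Lemma 4.4 to $\chi(y)=y_i$ and $P=\phi_i$, for each $i$. The distribution $\mu$ is the same for all $i$, so $\mathbb E\,d_H(y,y')<k$. Distinct patterns are at distance greater than $2k$. Hence $\sum_y\mu(y)^2=\mathbb P[y=y']>1/2$, and some $\mu(y)$ exceeds $1/2$. Lemma 4.1(i) now gives $p<2e^{2n/\sigma^2}$. Since $\sigma^2\le n$, the theorem follows.

## 5 Consequences for Local Decoding

Kerenidis and de Wolf [17] proved an exponential length bound for codes decoded by one quantum query with constant advantage. Lemma 4.4 gives a weaker bound, but one that holds for any number of queries and any positive advantage.

**COROLLARY 5.1.** *Fix $\rho>0$, and let a binary code map $K$ message bits to $n$ bits. Suppose that each message bit can be recovered from every word within distance $\rho n$ of the codeword, with probability greater than $1/2$, by a quantum algorithm making at most $T\ge1$ adaptive queries. Then $K=O(n^{1-1/(2T)})$, where the constant depends only on $\rho$.*

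*Proof.* The expected $\pm1$ output of such an algorithm is a polynomial of degree at most $q=2T$ [6]. We may assume $\rho\le1/8$ and $n\ge2/\rho$. Take $k=\lfloor\rho n\rfloor$ in (4.2). It suffices to show $K=O(n/\sigma^2)$, which is clear if $\sigma\le1$.

Otherwise let $Y$ be the code, and apply Lemma 4.4 to each message bit. Two messages drawn independently from $\mu$ have expected distance less than $K/8$. So some ball of radius $K/4$ in the message space has measure greater than $1/2$. It contains at most $2^{0.82K}$ messages. By Lemma 4.1(i), $1/2<2^{-0.18K}e^{2n/\sigma^2}$. This proves the corollary.

Conversely, a potential $\sum_Sc_S\prod_{j\in S}z_j$ yields a classical corrector. It picks $S$ with probability proportional to $|c_S|$ and outputs $\operatorname{sgn}(c_S)\prod_{j\in S}z_j$. Hence, when any success probability above $1/2$ is accepted, the least query complexity of an asymptotically good binary locally correctable code is $\Theta(\log n)$, for classical and quantum queries alike. Our correctors may have a very small advantage, so this does not settle the usual problem, in which the advantage is constant.

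## 6 Neural Implementation.

Written out as monomials, the potentials of Theorem 3.1 may have $n^{O(\log n)}$ terms. They can nevertheless be evaluated by arithmetic circuits of polynomial size with real constants. The maps $\Lambda$, $\Phi$ and $\psi_i$ have bounded degree, Procedure Round handles power series with $O(\log n)$ terms, and $\phi_i$ is half the difference of two values of $H$.

The neurons also need no common clock. An update of a single neuron never leaves the ball of direct attraction, so any schedule that updates every neuron retrieves the pattern.

The constants in our construction are very large, and the vector $b$ of (2.2) comes from the pigeonhole principle. Finding such a net and its patterns efficiently is a problem for future work. Another is to determine the capacity at linear radius for each fixed order $q\ge2$, where we do not know whether Theorem 4.1 is close to the truth.
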